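# A Short Proof of Fast Improvement in Online Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online imitation learning (IL) trains a policy by running an online algorithm on sampled imitation losses. For convex, smooth, non-negative losses, Yan, Boots, and Cheng showed that the average excess loss after $N$ rounds is $\tilde O(1/N+\sqrt{\xi/N})$ with high probability, where $\xi$ measures the bias of the policy class. Their argument rests on a self-normalized inequality for vector-valued martingales. We give a short, self-contained proof whose only probabilistic tools are Markov's inequality and a union bound. The hypotheses already supply the rest: a second copy of the learner's algorithm handles the best policy in hindsight, and the rate in expectation handles the random variance. The resulting bound has explicit numerical constants and no logarithmic factor other than $\log(1/\delta)$.

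## 1 INTRODUCTION

Imitation learning uses the advice of an expert to speed up policy optimization. In online IL (Ross et al., 2011), the learner repeatedly runs its current policy, queries the expert at the states it visits, and passes the resulting loss to a no-regret algorithm. For convex Lipschitz losses, the standard analysis gives an error of order $1/\sqrt N$ after $N$ rounds.

Practice is often faster, and Yan et al. (2021) explained why. If the losses are also smooth and non-negative, the rate moves toward $1/N$ as the bias of the policy class shrinks. In expectation, this follows quickly from the regret analysis of Srebro et al. (2010). Their main theorem says that the same rate holds with high probability.

Two things make that theorem harder. The losses depend on the learner's history, so the best policy in hindsight is random. The variance of the gradient noise is governed by the learner's cumulative loss, which is random too. Yan et al. address both issues by citing a vector-valued martingale inequality of Rakhlin and Sridharan (2015). Theirs is the only earlier proof of the theorem that we know of.

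In this work, we show that two observations can replace that inequality.

1. The online algorithm is assumed to have low regret on *every* loss sequence and for *every* constant stepsize. Running a second copy of it on the gradient noise removes the random comparator and leaves one scalar martingale.
2. The rate in expectation confines the cumulative loss to $O(1/\delta)$ intervals, except with probability $\delta/2$. A union bound over that many intervals changes $\log(1/\delta)$ only by a constant factor.

The device in the first step goes back to Nemirovski et al. (2009), and the second is a form of peeling. Our contribution is to combine them into an elementary proof of the full theorem. The appendices contain the complete argument, which uses no cited result.

## 2 BACKGROUND: ONLINE IL

### 2.1 Online IL Algorithms

Policies $\pi_\theta$ are indexed by a parameter set $\Theta$. In round $n=1,\dots,N$, an online algorithm $\mathcal A$ proposes $\theta_n\in\Theta$. This choice determines a loss $l_n(\theta)$, the expected disagreement between $\pi_\theta$ and the expert on the states visited by $\pi_{\theta_n}$. The learner draws samples, forms an unbiased estimate $\hat l_n$ of $l_n$, and gives $\hat l_n$ to $\mathcal A$.

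Only the following structure matters here. Let $\mathcal F_n$ be the history through round $n$, and write $\mathbb E_{n-1}$ for expectation given $\mathcal F_{n-1}$. Then $\theta_n$ and $l_n$ are $\mathcal F_{n-1}$-measurable, $\hat l_n$ is $\mathcal F_n$-measurable, and
$$
\mathbb E_{n-1}\,\hat l_n(u)=l_n(u)\qquad\text{for every }\mathcal F_{n-1}\text{-measurable }u\in\Theta. \tag{1}
$$

### 2.2 Guarantees of Online IL

All sums run over $n=1,\dots,N$. The learner's cumulative losses are
$$
L=\sum l_n(\theta_n),\qquad \hat L=\sum \hat l_n(\theta_n).
$$
Through the reduction of Ross et al. (2011), a bound on $L/N$ gives a performance guarantee for the best of the $N$ policies. We compare $L/N$ with the following quantities.

**Definition 1 (Biases).** Set $\epsilon=\frac1N\inf_{\theta\in\Theta}\sum l_n(\theta)$ and $\hat\epsilon=\frac1N\inf_{\theta\in\Theta}\sum \hat l_n(\theta)$.

Both biases are random variables.

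## 3 BIAS-DEPENDENT RATES

### 3.1 Setup and Assumptions

We work in the setting of Yan et al. (2021). The set $\Theta$ is closed and convex in a Hilbert space $\mathcal H$. The norm $\|\cdot\|$ on $\mathcal H$ may differ from the Hilbert norm, and $\|x\|_*=\sup_{\|y\|=1}\langle x,y\rangle$ is its dual. Each decision of an online algorithm is a measurable function of the earlier losses. Random seeds, if there are any, are included in $\mathcal F_0$.

**Definition 2 (Admissible algorithm).** The algorithm $\mathcal A$ is *admissible* with constant $R_{\mathcal A}$ if, for every stepsize $\eta>0$ and all differentiable convex losses $f_1,\dots,f_N$, its decisions $x_n\in\Theta$ satisfy
$$
\sup_{\theta\in\Theta}\sum\langle\nabla f_n(x_n),x_n-\theta\rangle\le\frac{R_{\mathcal A}^2}{\eta}+\frac\eta2\sum\|\nabla f_n(x_n)\|_*^2. \tag{2}
$$

**Definition 3 (CSN function).** A function $f:\mathcal H\to\mathbb R$ is *CSN* if it is convex, non-negative, and $\beta$-smooth, meaning that $\|\nabla f(x)-\nabla f(y)\|_*\le\beta\|x-y\|$ for all $x,y\in\mathcal H$.

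Throughout, $l_n$ and $\hat l_n$ are CSN, $\mathcal A$ is admissible, and $\beta,R_{\mathcal A}>0$. As in Lemma 2 of Yan et al., $\hat E$ is a constant with $\hat\epsilon\le\hat E$ almost surely. The learner uses their stepsize
$$
\eta=\frac{1}{2\Big(\beta+\sqrt{\beta^2+\tfrac12\beta N\hat E R_{\mathcal A}^{-2}}\Big)}. \tag{3}
$$

### 3.2 Rate in Expectation

We begin with Theorem 1 of Yan et al., because its proof (Appendix B) is also the first step toward the main theorem.

**Theorem 1.** *Under the assumptions of Section 3.1,*
$$
\mathbb E\Big[\frac1N\sum l_n(\theta_n)-\hat\epsilon\Big]\le\frac{8\beta R_{\mathcal A}^2}{N}+\sqrt{\frac{8\beta R_{\mathcal A}^2\hat E}{N}}.
$$

### 3.3 Rate in High Probability

**Theorem 2.** *Under the assumptions of Section 3.1, suppose that $R_\Theta=\sup_{\theta\in\Theta}\|\theta\|$ is finite, and put $R=\max(R_\Theta,R_{\mathcal A})$. For $0<\delta<1/e$, with probability at least $1-\delta$,*
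$$
\frac1N\sum l_n(\theta_n)-\epsilon\;\le\;\frac{221\,\beta R^2\log(1/\delta)}{N}+13\sqrt{\frac{\beta R^2(\epsilon+4\hat E)\log(1/\delta)}{N}}. \tag{4}
$$

Theorem 2 of Yan et al. has the same form with unspecified constants. It has $\bar R=\max(1,R)$ in place of $R$, and $\log(1/\delta)\log(G\bar RN)$ in place of $\log(1/\delta)$, where $G$ bounds the sampled gradients on $\Theta$. Thus (4) implies their bound whenever $\log(G\bar RN)$ is bounded away from zero, as their $O(\cdot)$ notation presupposes. Appendix D recovers their extension to adaptive stepsizes. Table 1 compares the two proofs.

*Table 1: Ingredients of the two proofs.*

| | Yan et al. (2021) | This work |
|---|---|---|
| Martingales in the decomposition | One scalar, one vector-valued | One scalar |
| Concentration | Cited vector-valued inequality | Scalar Chernoff bound, proved in Lemma 2 |
| Random variance | Self-normalization and the bound $G$ | Markov's inequality and a union bound |
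| Geometry beyond (2) and $R_\Theta$ | A strongly convex function on the unit ball | None |

**Related Work in Learning.** The gradient bound in Lemma 1 and the regret calculation in Lemma 3 come from Srebro et al. (2010). Yan et al. (2021) observed that this calculation also bounds the linearized regret, and that one should linearize before applying concentration. We keep both ideas. Lavington et al. (2022) proved related regret bounds for follow-the-leader methods in online IL.

Running an auxiliary learner on gradient noise is due to Nemirovski et al. (2009). Calo et al. (2025, Appendix D) give a recent application to data-dependent comparators. Lemma 2 is an uncentered form of the exponential inequality of Bercu and Touati (2008). Union bounds over the value of a random variance are standard and appear, for example, in Kakade and Tewari (2009).

The closest argument to ours is Section 2 of Rakhlin and Sridharan (2015), which also turns a regret bound into a tail bound. It combines an analysis of adaptive mirror descent, an exponential moment bound, and a self-normalized inequality obtained by the method of mixtures (de la Peña et al., 2004). We need only the exponential moment bound, since hypothesis (2) replaces the first ingredient and a finite union bound replaces the third. Normalizing by an expected variation to avoid logarithms already appears in those two papers, so we regard the removal of $\log(G\bar RN)$ as a by-product.

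### 3.4 Proof Sketch for Theorem 2

Write
$$
g_n=\nabla l_n(\theta_n),\qquad \hat g_n=\nabla\hat l_n(\theta_n),\qquad z_n=g_n-\hat g_n .
$$
For any points $u_n$ and $\theta$, convexity gives
$$
l_n(\theta_n)-l_n(\theta)\le\langle g_n,\theta_n-\theta\rangle
=\langle\hat g_n,\theta_n-\theta\rangle+\langle z_n,u_n-\theta\rangle+\langle z_n,\theta_n-u_n\rangle. \tag{5}
$$
Let $u_n$ be the decisions of a second copy of $\mathcal A$, run on the losses $\langle z_n,\cdot\rangle$. This copy exists only in the analysis.

After summing over $n$, the first two terms of (5) are regrets, so (2) bounds them for all $\theta$ at once. The last term is a scalar martingale that does not involve $\theta$. We use one parameter $\lambda$ both for its Chernoff bound and for the second copy's stepsize. The best $\lambda$ depends on $L$, and Markov's inequality shows that $\lceil2/\delta\rceil$ candidate values suffice. Appendix C gives the proof.

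## 4 CASE STUDY

Consider linear policies $\pi_\theta(s)=\langle\theta,\phi(s)\rangle$ with $\|\phi(s)\|\le1$ and $\|\theta\|\le B$ in the Hilbert norm. Given an expert $\pi_{\mathrm e}$ and a sampled state $s_n$, let $\hat l_n(\theta)=\frac12(\pi_\theta(s_n)-\pi_{\mathrm e}(s_n))^2$. These losses are CSN with $\beta=1$. Projected gradient descent started at the origin is admissible with $R_{\mathcal A}=B/\sqrt2$.

If the expert belongs to the policy class, then $\epsilon=0$ and we may take $\hat E=0$. Theorem 2 bounds the average imitation loss by $221B^2\log(1/\delta)/N$ with probability at least $1-\delta$, in any dimension.

## 5 CONCLUSION

The high-probability rate of Yan et al. (2021) follows from two uses of the assumed regret bound, a scalar Chernoff bound, and a union bound. We have not optimized the constants. Like the original proof, ours needs convexity and smoothness, so it does not cover general neural network policies.

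# Appendices

## A PROOF OF TOOL LEMMAS

**Lemma 1.** *If $f$ is CSN, then $\|\nabla f(x)\|_*^2\le2\beta f(x)$ for all $x\in\mathcal H$.*

*Proof.* For $\|v\|=1$ and $s\in\mathbb R$, non-negativity and smoothness give
$$
0\le f(x-sv)\le f(x)-s\langle\nabla f(x),v\rangle+\tfrac12\beta s^2 .
$$
Taking $s=\langle\nabla f(x),v\rangle/\beta$ yields $\langle\nabla f(x),v\rangle^2\le2\beta f(x)$. Now take the supremum over $v$. ∎

**Lemma 2.** *Let each $Y_n$ be a real, square-integrable, $\mathcal F_n$-measurable random variable, and let $t>0$. With probability at least $1-e^{-t}$,*
$$
\sum(Y_n-\mathbb E_{n-1}Y_n)\le t+\tfrac12\sum\big(Y_n^2+\mathbb E_{n-1}Y_n^2\big).
$$

*Proof.* For real $y$, the numbers $1\pm y+y^2/2$ are positive and their product is $1+y^4/4\ge1$. Since $e^x\ge1+x$,
$$
e^{y-y^2/2}\le\frac1{1-y+y^2/2}\le1+y+y^2/2 .
$$
Hence $\mathbb E_{n-1}e^{Y_n-Y_n^2/2}\le\exp\big(\mathbb E_{n-1}Y_n+\frac12\mathbb E_{n-1}Y_n^2\big)$. By successive conditioning,
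$$
\mathbb E\exp\Big(\sum(Y_n-\mathbb E_{n-1}Y_n)-\tfrac12\sum(Y_n^2+\mathbb E_{n-1}Y_n^2)\Big)\le1 .
$$
Markov's inequality finishes the proof. ∎

## B PROOF OF THEOREM 1

Define the constants $\rho=2R_{\mathcal A}^2/\eta$ and $K=N\hat E+\rho$. By (3), we have $\eta\beta\le\frac14$ and
$$
\rho=4\beta R_{\mathcal A}^2+\sqrt{16\beta^2R_{\mathcal A}^4+8\beta R_{\mathcal A}^2N\hat E},
\qquad\text{so}\qquad
\rho^2=8\beta R_{\mathcal A}^2K. \tag{6}
$$
In particular, $\eta\beta K=\rho/4$. Let $\hat r=\sup_{\theta\in\Theta}\sum\langle\hat g_n,\theta_n-\theta\rangle$ be the learner's linearized regret.

**Lemma 3.** *Almost surely, $\hat L-N\hat\epsilon\le\hat r\le\rho$ and $\hat L\le K$. Moreover, $\mathbb EL=\mathbb E\hat L\le K$.*

*Proof.* Convexity gives $\hat L\le N\hat\epsilon+\hat r\le N\hat E+\hat r$. To prove $\hat r\le\rho$, we may assume $\hat r\ge0$. By (2) and Lemma 1,
$$
\hat r\le\frac\rho2+\eta\beta\hat L\le\frac\rho2+\eta\beta(K+\hat r)\le\frac{3\rho}4+\frac{\hat r}4 .
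$$
So $\hat r\le\rho$, and then $\hat L\le K$. Finally, $\mathbb EL=\mathbb E\hat L$ by (1). ∎

Lemma 3 and (6) give
$$
\mathbb E[L-N\hat\epsilon]=\mathbb E[\hat L-N\hat\epsilon]\le\rho\le8\beta R_{\mathcal A}^2+\sqrt{8\beta R_{\mathcal A}^2N\hat E}.
$$
Dividing by $N$ proves Theorem 1. ∎

## C PROOF OF THEOREM 2

### C.1 Upper Bound for a Fixed Parameter

**Lemma 4.** *Fix $\lambda,t>0$. With probability at least $1-e^{-t}$,*
$$
L-N\epsilon\le\rho+\frac{1+t}{\lambda}+6\lambda\beta R^2(L+\hat L). \tag{7}
$$

*Proof.* Run $\mathcal A$ with stepsize $\lambda R^2$ on the linear losses $\langle z_n,\cdot\rangle$, and call its decisions $u_n\in\Theta$. Each $u_n$ is determined by $z_1,\dots,z_{n-1}$, so it is $\mathcal F_{n-1}$-measurable. Summing (5) and taking the supremum over $\theta\in\Theta$ gives
$$
L-N\epsilon\le\hat r+\sup_{\theta\in\Theta}\sum\langle z_n,u_n-\theta\rangle+\sum\langle z_n,\theta_n-u_n\rangle .
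$$

The first term is at most $\rho$ by Lemma 3.

For the second term, Lemma 1 gives $\|z_n\|_*^2\le2\|g_n\|_*^2+2\|\hat g_n\|_*^2\le4\beta\big(l_n(\theta_n)+\hat l_n(\theta_n)\big)$. By (2) and $R_{\mathcal A}\le R$, this term is at most
$$
\frac1\lambda+2\lambda\beta R^2(L+\hat L).
$$

For the third term, put $Y_n=\lambda\langle\hat g_n,u_n-\theta_n\rangle$. Differentiating (1) at $\theta_n$ along the segment toward $u_n$ gives $\mathbb E_{n-1}Y_n=\lambda\langle g_n,u_n-\theta_n\rangle$. This is legitimate because, by smoothness, the difference quotients with step $s\in(0,1]$ are within $2\beta R^2s$ of the derivatives. Therefore
$$
Y_n-\mathbb E_{n-1}Y_n=\lambda\langle z_n,\theta_n-u_n\rangle .
$$
Lemma 1 and $\|u_n-\theta_n\|\le2R$ give $Y_n^2\le8\lambda^2\beta R^2\,\hat l_n(\theta_n)$. Thus $Y_n$ is square-integrable by Lemma 3, and $\mathbb E_{n-1}Y_n^2\le8\lambda^2\beta R^2\,l_n(\theta_n)$. By Lemma 2, with probability at least $1-e^{-t}$, the third term is at most
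$$
\frac t\lambda+4\lambda\beta R^2(L+\hat L).
$$
Adding the three bounds proves (7). ∎

### C.2 Putting Things Together

Let $c=\log(1/\delta)>1$, $m=\lceil2/\delta\rceil$, and $t=2\log m$. Since $m\le e/\delta$, we have $1+t\le3+2c\le5c$. Apply Lemma 4 with each of the deterministic values
$$
\lambda_k=\sqrt{\frac{1+t}{6\beta R^2(k+1)K}},\qquad k=1,\dots,m .
$$
Each application fails with probability at most $1/m^2$. By Lemma 3 and Markov's inequality, $\mathbb P(L>mK)\le1/m$. So with probability at least $1-2/m\ge1-\delta$, we have $L\le mK$ and (7) holds for every $\lambda_k$.

On this event, choose $k\in\{1,\dots,m\}$ with $(k-1)K\le L\le kK$. Since $\hat L\le K$,
$$
L+\hat L\le(k+1)K\le L+2K .
$$
Use (7) with $\lambda_k$, together with $\rho\le2\sqrt{\beta R^2(L+2K)}$ from (6). As $2+\sqrt{120}<13$,
$$
L-N\epsilon\le\rho+2\sqrt{6(1+t)\beta R^2(k+1)K}\le13\sqrt{c\beta R^2(L+2K)}. \tag{8}
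$$

It remains to solve for $r=L-N\epsilon$. If $r\le0$, then (4) is immediate. Otherwise (8) says that $r^2\le ar+a(N\epsilon+2K)$ with $a=169\,c\beta R^2$, so
$$
r\le a+\sqrt{a(N\epsilon+2K)} .
$$
By (6) and the AM–GM inequality, $K=N\hat E+\rho\le N\hat E+K/2+4\beta R^2$. Hence $2K\le4N\hat E+16\beta R^2$, and
$$
r\le(169+52)\,c\beta R^2+13\sqrt{c\beta R^2N(\epsilon+4\hat E)} .
$$
Dividing by $N$ proves Theorem 2. ∎

## D ONLINE IL WITH ADAPTIVE STEPSIZES

Yan et al. (2021, Appendix D) also allow the learner to run $\mathcal A$ with a *proper* adaptive stepsize rule. Such a rule guarantees, for some constant $\kappa$ that we may take to be at least $1$,
$$
\hat r\le\kappa\inf_{\gamma>0}\Big(\frac{R_{\mathcal A}^2}{\gamma}+\frac\gamma2\sum\|\hat g_n\|_*^2\Big).
$$
Define $\eta$ by (3) with $\kappa R_{\mathcal A}$ in place of $R_{\mathcal A}$, and take $\gamma=\eta/\kappa$. Then
$$
\hat r\le\frac{(\kappa R_{\mathcal A})^2}{\eta}+\frac\eta2\sum\|\hat g_n\|_*^2 .
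$$
This is the only regret bound for the learner's run that our proofs use. The second copy in Lemma 4 still runs with a constant stepsize, and (2) remains true when $R_{\mathcal A}$ is increased. Hence Theorems 1 and 2 hold for proper adaptive stepsizes, with $R_{\mathcal A}$ replaced by $\kappa R_{\mathcal A}$.
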